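\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\dev}{dev}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\half}{\tfrac12}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{Sharp Converses for One-Shot Wyner--Ziv Compression of a Uniform Source in Small Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study entropy-coded scalar quantization of a uniform source under absolute error, when the decoder also observes the source in uniform noise of width $\alpha$, added modulo one. The known upper and lower bounds on the distortion differ by a constant factor at every fixed positive rate as $\alpha\to0$. We prove converses that hold for all measurable encoders. At every rate $\log N$, and at every rate between $0.722$ and $1$ bit, they are met within a factor $1+O(\alpha)$ by periodic binning that leaves the decoder occasionally unsure of the cell. At one bit the optimal distortion is asymptotic to $2^{1/3}\alpha/8$, while the earlier bounds were $\alpha/8$ and $\alpha/6$. We also find the sharp constant when first the noise and then the rate tend to zero, and show that attaining it takes an unbounded number of indices.
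\end{abstract}

\section{Introduction}

Slepian and Wolf \cite{SW} and Wyner and Ziv \cite{WZ} determined how much a compressor gains from side information (SI) that only the decoder sees. The gain comes from binning: distant source values share an index, and the SI tells them apart. These theorems concern long blocks. When a single sample is quantized, one has to optimize over all partitions of the source alphabet, and the parts of a good partition are usually not intervals.

The standard scalar design reuses its indices periodically. It is the one-dimensional form of coset and nested lattice coding \cite{discus,servetto}. Periodic structure has been conjectured to be optimal at high resolution (see \cite{nayak} and the account in \cite{reani}), and learned compressors find binning on their own \cite{ezgi}. Less is known about converses. Tu, Li and Blum \cite{tu} gave necessary conditions for optimality. Reani and Merhav \cite{reani} obtained lower bounds for fixed-rate scalar codes on finite alphabets from generalized data processing inequalities.

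\"Ulger and Erkip \cite{UE} proposed a basic test case: a uniform source on $[0,1]$, absolute error, and SI corrupted by uniform noise of width $\alpha$. Without SI, this problem was solved by Gy\"orgy and Linder \cite{GL}, and it governs compression of the sawbridge process \cite{sawbridge}. The code of \cite{UE} keeps cells with a common index at least $\alpha$ apart, so that the decoder always identifies the cell. The converse of \cite{UE} reveals the SI to the encoder. At a fixed positive rate these bounds do not meet, however small $\alpha$ is. To our knowledge they are the best published bounds for this model.

We determine how far they can be improved in three regimes. Let $\Delta_\alpha(R)$ be the least distortion at entropy at most $R$, and let $h$ be the binary entropy function.
\begin{itemize}
\item For every integer $N\ge2$ and every $\alpha\le1/2$, we show that $\alpha\delta_N\le\Delta_\alpha(\log N)\le\alpha\delta_N(1+12\alpha)$, where $\delta_N$ is an explicit algebraic number and $\delta_2=2^{1/3}/8$ (Theorem~\ref{thm:logN}).
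\item For $1/5\le q\le1/2$, we show that $\Delta_\alpha(h(q))/\alpha\to\frac14(q^3+(1-q)^3)^{1/3}$ as $\alpha\to0$. Among encoders with two indices the formula holds for all $0<q\le 1/2$ (Theorem~\ref{thm:two}).
\item When $\alpha\to0$ and then $R\to0$, the saving $1/4-\Delta_\alpha(R)/\alpha$ is asymptotic to $\frac{11}{32}R/\log(1/R)$. Encoders with a bounded number of indices cannot attain this constant (Theorem~\ref{thm:low}).
\end{itemize}
In each regime the answer lies strictly between the earlier bounds. Our main tool is a sharp isoperimetric inequality: among periodic sets of a given density at most $4/7$, equally spaced intervals of a suitable common length make the best bin (Theorem~\ref{thm:bin}).

Section~\ref{sec:sys} sets up the problem. Section~\ref{sec:main} contains the results, with the longer computations left to the appendices. Section~\ref{sec:disc} compares the bounds and lists what remains open.

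\section{System Model}\label{sec:sys}

We use the noisy SI model of \cite{UE}. Let $X\sim\mathrm{Unif}([0,1])$ and $Y=X+Z\pmod 1$, where $Z\sim\mathrm{Unif}([-\alpha/2,\alpha/2])$ is independent of $X$ and $0<\alpha\le1/2$. All sets and maps are measurable, $|S|$ denotes Lebesgue measure, and logarithms are natural.

\begin{defn}
An encoder is a map $f:[0,1]\to\N$. Its entropy is $H(f)=-\sum_ip_i\log p_i$, where $p_i=|f^{-1}(i)|$. Its distortion is
\[
D(f)=\inf_g\E|X-g(f(X),Y)|,
\]
where $g$ ranges over decoders $\N\times[0,1]\to\R$. We set $\Delta_\alpha(R)=\inf\{D(f):H(f)\le R\}$.
\end{defn}

This is the entropy--distortion trade-off of \cite{UE} with the axes exchanged. In particular, there is no time sharing and no Slepian--Wolf coding of the index. It is convenient to measure length in units of $\alpha$.

\begin{defn}
For bounded $S\subset\R$ let $\dev(S)=\min_c\int_S|x-c|\,dx$. The \emph{window} at $y$ is $W_y=[y-\half,y+\half]$. The \emph{cost} of a periodic set $A\subseteq\R$ is
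\[
C(A)=\avg{\dev(A\cap W_y)},
\]
where $\avg{\cdot}$ is the average over a period. The \emph{bins} of an encoder are the sets $A_i=(f^{-1}(i)+\mathbb Z)/\alpha$. They have period $1/\alpha$ and densities $p_i$.
\end{defn}

The minimum defining $\dev(S)$ is attained at a median of $S$. Also $\dev(S)\ge|S|^2/4$, so a set of density $p$ satisfies
\begin{equation}\label{eq:trivial}
C(A)\ge\tfrac14\avg{|A\cap W_y|^2}\ge p^2/4.
\end{equation}

Given $Y=y$, the source is uniform on a circular arc $S_y$ of length $\alpha$. Thus $D(f)=\alpha^{-1}\sum_i\int_0^1\dev(f^{-1}(i)\cap S_y)\,dy$. If $S_y$ wraps around, its two pieces are $1-\alpha\ge\alpha$ apart. Translating the right piece by $-1$ then increases no distance, and hence does not increase $\dev$. After rescaling we get
\begin{equation}\label{eq:lift}
D(f)\ge\alpha\sum_iC(A_i).
\end{equation}
Equality holds if no wrapped arc meets a set $f^{-1}(i)$ in positive measure in both of its pieces.

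\section{Main Results}\label{sec:main}

For comparison, we first record what the earlier bounds give at the rates considered here. Our proofs do not use them.

\begin{thm}[{\cite[Theorem 3 and Corollary 2]{UE}}]\label{thm:old}
For integers $N\ge2$ and for $0<q\le1/2$,
\begin{align*}
\frac{\Delta_\alpha(\log N)}{\alpha}&\ge\frac1{4N},&
\limsup_{\alpha\to0}\frac{\Delta_\alpha(\log N)}{\alpha}&\le\frac1{4(N-1)}-\frac1{12(N-1)^2},\\
\frac{\Delta_\alpha(h(q))}{\alpha}&\ge\frac14-\frac{h(q)}{8\log2},&
\limsup_{\alpha\to0}\frac{\Delta_\alpha(h(q))}{\alpha}&\le\frac14-\frac q6.
\end{align*}
\end{thm}

\subsection{Periodic Binning with Ambiguity}

We modify the code of \cite{UE} by allowing a window to meet two cells of one bin. Define
\[
a(w)=\begin{cases}w^2/4-w^3/12,&0\le w\le1,\\ w/4-1/12,&w\ge1,\end{cases}
\qquad
b(\gamma)=\frac{(1-\gamma)_+^2(1+2\gamma)}{12}.
\]
Both $a(w)/w^2$ and $b(\gamma)$ are nonincreasing on $(0,\infty)$.

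\begin{thm}[Achievability]\label{thm:ach}
Let $P=(p_1,\dots,p_N)$ be a positive probability vector with $N\ge2$, and let $T\ge1$. Put $T_0=\max\{T,1/(1-\max_ip_i)\}$ and
\[
c(P,T)=\frac1T\sum_i\bigl[a(p_iT)+b((1-p_i)T)\bigr].
\]
If $2\alpha T_0\le1$, some encoder with index distribution $P$ has $D(f)\le\alpha\,c(P,T)(1+3\alpha T_0^2)$.
\end{thm}

\begin{proof}
Suppose that $A$ has period $\ell$ and consists of intervals (cells) separated by gaps. Suppose also that every cell, together with either adjacent gap, has length at least $1$. We claim that, summing over one period,
\begin{equation}\label{eq:cells}
\ell\,C(A)=\sum_{\text{cells}}a(\text{length})+\sum_{\text{gaps}}b(\text{length}).
\end{equation}
A cell $K$ on its own contributes $\frac14\int|K\cap W_y|^2dy=a(|K|)$. A window that covers a gap of length $\gamma<1$ ends in the two adjacent cells, and meets them in lengths $u$ and $u'=1-\gamma-u$. There $\dev=(u+u')^2/4+\gamma\min(u,u')$. The excess over $(u^2+u'^2)/4$, integrated over $0<u<1-\gamma$, is $(1-\gamma)^3/12+\gamma(1-\gamma)^2/4=b(\gamma)$. This proves \eqref{eq:cells}.

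Now write $\ell=1/\alpha$ as $nT+2T'$, with $n\ge0$ an integer and $T_0\le T'<T_0+T/2$. Cut $[0,\ell]$ into a block of length $T'$, then $n$ blocks of length $T$, then a block of length $T'$. Divide each block into cells labeled $1,\dots,N$, in this order and in proportions $P$.

The gap of bin $i$ across the origin has length $(1-p_i)T'\ge1$. It costs nothing, and equality holds in \eqref{eq:lift}. The other $n+1$ gaps have length at least $(1-p_i)T$, and all cells have length at least $p_iT$. Hence \eqref{eq:cells} applies and gives
\[
\ell\sum_iC(A_i)\le\bigl(n+2(T'/T)^2\bigr)T\,c(P,T)=\bigl(\ell+2T'(T'/T-1)\bigr)c(P,T).
\]
Finally, $2T'\le3T_0$ and $T'/T-1\le T_0$.
\end{proof}

\subsection{The Best Bin of a Given Density}

Let $A$ be periodic with density $p\in(0,1)$, and let $B=\R\setminus A$. Put
\[
F(x)=\int_0^x\one_A,\qquad G(y)=\half\bigl(F(y-\half)+F(y+\half)\bigr).
\]
Both functions are continuous and nondecreasing, so each takes all but countably many values exactly once. We may therefore define, for almost every $x\in A$,
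\[
\tau(x)=G^{-1}(F(x))-x.
\]
In words, $x$ is the median of $A$ in the window centered at $x+\tau(x)$. The corresponding functions for $B$ are $\bar F(x)=x-F(x)$, $\bar G(y)=y-G(y)$ and $\bar\tau$.

\begin{lem}\label{lem:id}
Let $\Gamma(A)=\avg{\one_A\tau^2}$ and $\omega(y)=|B\cap W_y|$. Then
\[
C(A)=\frac p4-\Gamma(A),\qquad \Gamma(A)\le\tfrac14\avg{\omega^2G'}\le\tfrac14\avg{\omega^2}.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:id}.
\end{proof}

Thus a good bin is one that is expensive to transport monotonically, under quadratic cost \cite{villani}, to the average of its translates by $\pm\half$. We split this transport into pieces. The function
\[
\varphi(x)=F(x)-G(x)=\half\bigl(|A\cap(x-\half,x)|-|A\cap(x,x+\half)|\bigr)
\]
is continuous and periodic with mean zero. Hence the components of $\{\varphi\ne0\}$ are bounded intervals, which we call \emph{excursions}. Since $\bar F-\bar G=-\varphi$, the sets $A$ and $B$ have the same excursions. Outside them, $\tau$ and $\bar\tau$ vanish almost everywhere. Reflection changes the sign of $\varphi$, so it suffices to study an excursion $I=(s,t)$ on which $\varphi>0$. Define
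\[
\Omega=\bigl\{(x,x')\in(A\cap I)\times(B\cap I):\ x<x',\text{ and }G(y)<F(x),\ \bar G(y)>\bar F(x')\text{ for some }y\bigr\}.
\]

\begin{lem}\label{lem:omega}
The set $\Omega$ has the following properties.
\begin{enumerate}
\item[(a)] Its section at almost every $x\in A\cap I$ has measure $\tau(x)$. Moreover, $|\Omega|=\int_I\varphi$ and
\[
\int_{A\cap I}\tau^2+\int_{B\cap I}\bar\tau^2=2\iint_\Omega(x'-x).
\]
\item[(b)] If $(x,x')\in\Omega$, then $x'-x<1/2$.
\item[(c)] If $(x,x')\in\Omega$ and $x\le z<z'\le x'$ with $z\in A$ and $z'\in B$, then $(z,z')\in\Omega$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Since $G(x)<F(x)\le F(t)=G(t)$, the point $y=x+\tau(x)$ lies in $(x,t]$. It satisfies $\bar F(x)+\tau(x)=\bar G(y)\le\bar G(t)=\bar F(t)$. The section at $x$ consists of the $x'\in B\cap I$ with $x'>x$ and $\bar F(x')<\bar G(y)$. So $x'\mapsto\bar F(x')-\bar F(x)$ carries Lebesgue measure on this section to Lebesgue measure on $(0,\tau(x))$.

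Likewise, $y'=x'+\bar\tau(x')$ lies in $[s,x')$ and satisfies $F(x')-|\bar\tau(x')|=G(y')\ge F(s)$. So $x\mapsto F(x')-F(x)$ carries Lebesgue measure on the section at $x'$ to Lebesgue measure on $(0,|\bar\tau(x')|)$. The two differences add up to $x'-x$, which gives the displayed identity. Also $|\Omega|=\int_{F(s)}^{F(t)}(G^{-1}-F^{-1})=\int_I(F-G)$.

(b) Take $y$ as in the definition of $\Omega$. Then $F(y-\half)<F(x)$ and $\bar F(y+\half)>\bar F(x')$, so $x,x'\in W_y$. Now add the inequalities
\begin{align*}
F(x')-F(x)&<F(y+\half)-G(y)=\half|A\cap W_y|,\\
\bar F(x')-\bar F(x)&<\bar G(y)-\bar F(y-\half)=\half|B\cap W_y|.
\end{align*}

(c) The same $y$ works, because $F$ and $\bar F$ are nondecreasing.
\end{proof}

For $0<w\le1$, let $\gamma=\gamma(w)$ be the unique solution in $[3/4,1)$ of
\begin{equation}\label{eq:gamma}
4\gamma^3-3\gamma^2=(1-w)^2(1+2w),
\end{equation}
and put
\[
\lambda(w)=\frac{w(2-w)}4,\qquad\mu(w)=\frac{\gamma(1-\gamma)}2,\qquad p(w)=\frac w{w+\gamma}.
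\]
For $w<1$, the left side of \eqref{eq:gamma} evaluated at $1-w$ is smaller than the right side. Hence $w+\gamma>1$. Since $\gamma$ decreases with $w$, the function $p(w)$ increases from $0$ to $4/7$.

\begin{lem}\label{lem:window}
Let $S\subset\R$ be bounded and let $\sigma(t)=|S\cap(t,t+\half)|$. For $0<w\le1$ and $r_0=(1-w)/2$,
\[
\int_{\R\setminus S}\bigl(\sigma(t)^2-r_0^2\bigr)_+dt\le\mu(w)\,|S|.
\]
\end{lem}
\begin{proof}
See Appendix~\ref{app:window}.
\end{proof}

\begin{thm}[Converse for One Bin]\label{thm:bin}
Every periodic set $A$ of density $p$ satisfies
\begin{equation}\label{eq:bin}
C(A)\ge\lambda(w)\,p-\mu(w)(1-p)\qquad\text{for all }0<w\le1.
\end{equation}
Equality holds when $A$ consists of cells of length $w$ separated by gaps of length $\gamma(w)$.
\end{thm}

\begin{proof}
The cases $p=0$ and $p=1$ are immediate. Otherwise, take an excursion $I$ with $\varphi>0$ and let $S=B\cap I$. By Lemma~\ref{lem:omega}(a) and (b), $0\le\tau\le\sigma$ almost everywhere on $A\cap I$. Lemma~\ref{lem:window} gives
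\[
\int_{A\cap I}\tau^2\le r_0^2\,|A\cap I|+\mu\,|B\cap I|.
\]
By reflection this holds on every excursion. Summing over a period that starts at a zero of $\varphi$, we get $\Gamma(A)\le r_0^2p+\mu(1-p)$. Since $\lambda=1/4-r_0^2$, Lemma~\ref{lem:id} yields \eqref{eq:bin}. The equality case follows from \eqref{eq:cells} and
\[
\lambda w-\mu\gamma-a(w)-b(\gamma)=\tfrac1{12}\bigl[4\gamma^3-3\gamma^2-(1-w)^2(1+2w)\bigr]=0.\qedhere
\]
\end{proof}

The choice $w=1$, $\gamma=3/4$ shows that a set of density $1-q$ satisfies
\begin{equation}\label{eq:big}
\Gamma(A)\le\frac{3q}{32},\qquad C(A)\ge\frac14-\frac{11q}{32}.
\end{equation}

\subsection{Rates up to One Bit}

Bins of different densities prefer different periods. To treat a biased encoder sharply, we must therefore bound its bins jointly. Let
\[
\Lambda(q)=\tfrac14\bigl(q^3+(1-q)^3\bigr)^{1/3}.
\]

\begin{thm}[Two-Level Encoders and Their Optimality]\label{thm:two}
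Let $0<q\le1/2$ and $0<\alpha\le1/2$.
\begin{enumerate}
\item[(i)] Every encoder with index distribution $(1-q,q)$ has $D(f)\ge\alpha\Lambda(q)$. If $\alpha\le q/2$, some such encoder has $D(f)\le\alpha\Lambda(q)(1+3\alpha/q^2)$.
\item[(ii)] If $q\ge1/5$, then every encoder with $H(f)\le h(q)$, with any number of indices, has $D(f)\ge\alpha\Lambda(q)$. Consequently $\lim_{\alpha\to0}\Delta_\alpha(h(q))/\alpha=\Lambda(q)$.
\end{enumerate}
\end{thm}

\begin{proof}
We prove (i) here and (ii) in Appendix~\ref{app:two}. For achievability, take $T=1/(4\Lambda(q))$ in Theorem~\ref{thm:ach}. Then $1\le T<2$, $T_0=1/q$, and $qT\le(1-q)T\le1$. Since $a(z)+b(z)=(1+z^3)/12$ on $[0,1]$, we get $c(P,T)=3/(12T)=\Lambda(q)$.

For the converse, by \eqref{eq:lift} it suffices to show that complementary periodic sets of densities $1-q$ and $q$ satisfy
\begin{equation}\label{eq:pair}
C(A)+C(B)\ge\Lambda(q).
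\end{equation}
Take an excursion $I=(s,t)$ with $\varphi>0$, and let $m=|A\cap I|$ and $\bar m=|B\cap I|$. We will prove
\begin{equation}\label{eq:exc}
\frac{m+\bar m}4-2\iint_\Omega(x'-x)\ge\frac14(m^3+\bar m^3)^{1/3}.
\end{equation}
The same inequality without the integral holds trivially for the masses of $A$ and $B$ in $\{\varphi=0\}$. Summing over a period and using the triangle inequality for the $\ell_3$ norm then gives \eqref{eq:pair}, by Lemmas~\ref{lem:id} and~\ref{lem:omega}(a). To prove \eqref{eq:exc} we compare $\Omega$ with
\[
\Omega^*=\{(u,u')\in(0,m)\times(0,\bar m):u+u'<\half\}.
\]

\emph{Step 1: $|\Omega|\le|\Omega^*|$.} This is clear if $m+\bar m\le1/2$, so assume $t-s>1/2$. Let $J(z)=\int_A(\half-|x-z|)_+dx$. Then $J'=-2\varphi$, and so $|\Omega|=(J(s)-J(t))/2$. At a zero $z$ of $\varphi$, both halves of $W_z$ contain the same mass $k$ of $A$. Placing this mass as far from $z$, or as close to $z$, as possible shows that $k^2\le J(z)\le\frac14-(\half-k)^2$. We have $k\le m$ at $s$, and $k\ge\half-\bar m$ at $t$. Therefore
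\[
|\Omega|\le\tfrac18-\half(\half-m)_+^2-\half(\half-\bar m)_+^2=|\Omega^*|.
\]

\emph{Step 2: $\iint_\Omega(x'-x)\le\iint_{\Omega^*}(u+u')$.} Let $n(r)=|\{x:(x,x+r)\in\Omega\}|$, which vanishes for $r\ge1/2$. The density of $u+u'$ on $\Omega^*$ is
\[
n^*(r)=\min\{r,\,m,\,\bar m,\,(m+\bar m-r)_+\},\qquad0<r<\half.
\]
Put $j=\min\{m,\bar m,\half\}$. Then $n^*(r)=r$ on $(0,j)$. On $(j,\half)$ we have $n\le n^*$, since $x\in A\cap I$ and $x+r\in B\cap I$.

Let $(x,x+r)\in\Omega$ and $0<z<r$. By Lemma~\ref{lem:omega}(c), either $(x,x+z)$ or $(x+z,x+r)$ lies in $\Omega$. Thus $n(r)\le n(z)+n(r-z)$. Integrating over $z$ gives $rn(r)\le2\int_0^rn$. Integrating this over $0<r<j$ gives $\int_0^jrn(r)\,dr\le\frac{2j}3\int_0^jn$. Hence
\[
\int_0^{1/2}rn(r)\,dr\le\frac{2j}3|\Omega|+\int_j^{1/2}\Bigl(r-\frac{2j}3\Bigr)n(r)\,dr.
\]
The right side does not decrease when $\Omega$ and $n$ are replaced by $\Omega^*$ and $n^*$. It then equals $\int_0^{1/2}rn^*(r)\,dr$.

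\emph{Step 3: evaluation.} Let $\Phi=(m+\bar m)/4-2\iint_{\Omega^*}(u+u')$. If $m>1/2$, lowering $m$ to $1/2$ leaves $\Omega^*$ unchanged, and lowers $\Phi$ at least as much as the right side of \eqref{eq:exc}. So we may assume $m,\bar m\le1/2$. If $m+\bar m\ge1/2$, direct integration and the inequality of arithmetic and geometric means give
\[
\Phi=\tfrac13\bigl(\tfrac18+\tfrac18+(m^3+\bar m^3)\bigr)\ge\tfrac14(m^3+\bar m^3)^{1/3}.
\]
If $m+\bar m\le1/2$, put $\theta=m\bar m/(m+\bar m)^2$, so that $\theta\ge4m\bar m$. Then
\[
\Phi=(m+\bar m)(\tfrac14-m\bar m)\ge\tfrac14(m+\bar m)(1-\theta)\ge\tfrac14(m+\bar m)(1-3\theta)^{1/3},
\]
which is again the right side of \eqref{eq:exc}.
\end{proof}

\subsection{Rates $\log N$}

When $\gamma(w)=(N-1)w$, the line is tiled by $N$ translates of the extremal set in Theorem~\ref{thm:bin}. All bins can then be optimal at once.

\begin{thm}[Optimality of Periodic Binning]\label{thm:logN}
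Let $N\ge2$ be an integer and $n=N-1$. Let $w_N$ be the unique positive root of
\[
(4n^3-2)w^3-3(n^2-1)w^2=1,\qquad\text{and put}\quad\delta_N=\frac{1-(n^2-1)w_N^2}{8w_N}.
\]
Then, for every $0<\alpha\le1/2$,
\[
\alpha\delta_N\le\Delta_\alpha(\log N)\le\alpha\delta_N(1+12\alpha).
\]
\end{thm}

\begin{proof}
The cubic is \eqref{eq:gamma} with $\gamma=nw$, so $p(w_N)=1/N$. For $0<w\le1/n$,
\begin{equation}\label{eq:per}
\frac{a(w)+b(nw)}w=\frac{1-3(n^2-1)w^2+(2n^3-1)w^3}{12w},
\end{equation}
and this equals $\delta_N$ at $w_N$. Thus the extremal set of density $1/N$ has cost $\delta_N/N$, and \eqref{eq:trivial} gives $\delta_N\ge1/(4N)$.

If $\alpha\le1/4$, apply Theorem~\ref{thm:ach} with $P$ uniform and $T=Nw_N$. Here $1<T<N/n=T_0\le2$ and $c(P,T)=\delta_N$, which gives the upper bound. If $\alpha>1/4$, the uniform $N$-level quantizer has $D(f)\le1/(4N)\le\delta_N\le\alpha\delta_N(1+12\alpha)$.

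For encoders with $N$ indices, the lower bound follows by summing \eqref{eq:bin} over the bins with $w=w_N$. For general encoders with $H(f)\le\log N$, it is Theorem~\ref{thm:two}(ii) with $q=1/2$ when $N=2$. The case $N\ge3$ is proved in Appendix~\ref{app:logN}.
\end{proof}

\subsection{Low Rates}

Without SI, two indices suffice at every rate below one bit \cite{GL}. With decoder-only SI this fails.

\begin{thm}[Low Rates]\label{thm:low}
Let $0<q\le1/2$ and $0<\alpha\le 1/2$. Every encoder with $H(f)\le h(q)$ has
\[
D(f)\ge\alpha\Bigl(\frac14-\frac{11}{32}q\Bigr).
\]
If it has at most $k+1$ indices, $k\ge1$, then $\frac{11}{32}$ can be replaced by $\frac{11}{32}-\frac3{32k}$. Moreover, as $R\to0$, both $\liminf_{\alpha\to0}\Delta_\alpha(R)/\alpha$ and $\limsup_{\alpha\to0}\Delta_\alpha(R)/\alpha$ equal
\begin{equation}\label{eq:low}
\frac14-\Bigl(\frac{11}{32}+o(1)\Bigr)\frac R{\log(1/R)}.
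\end{equation}
\end{thm}

\begin{proof}
Let $p_1=1-q'$ be the largest index probability. Since $-\log p_1\le H(f)\le\log2$, we have $q'\le1/2$. Since $h(q')\le H(f)$, we have $q'\le q$. The first bound now follows from \eqref{eq:lift} and \eqref{eq:big}.

Suppose there are at most $k$ other bins. By \eqref{eq:trivial}, the Cauchy--Schwarz inequality and Lemma~\ref{lem:id} with $A=A_1$,
\[
\sum_{i\ge2}C(A_i)\ge\frac{\avg{\omega^2}}{4k}\ge\frac{\Gamma(A_1)}k.
\]
Hence $D(f)/\alpha\ge(1-q')/4-(1-1/k)\Gamma(A_1)$, and \eqref{eq:big} gives the second bound.

The solution of $h(q)=R$ satisfies $q\sim R/\log(1/R)$, which proves the converse half of \eqref{eq:low}. For achievability, fix $k$ and apply Theorem~\ref{thm:ach} with $P=(1-q,q/k,\dots,q/k)$ and $T=3/(4q)$, where $q\le3/7$. Then $(1-q)T\ge1$. Using $b(3/4)=5/384$ and $a(w)\le w^2/4$, we get
\[
c(P,T)\le\frac{1-q}4+\frac{4q}3\Bigl(-\frac1{12}+\frac5{384}+\frac9{64k}\Bigr)=\frac14-\Bigl(\frac{11}{32}-\frac3{16k}\Bigr)q.
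\]
Choose $q$ so that the entropy $h(q)+q\log k$ equals $R$. Again $q\sim R/\log(1/R)$, and $k$ is arbitrary.
\end{proof}

\section{Illustrations and Discussion}\label{sec:disc}

Table~\ref{tab:cmp} compares the small-noise limits with Theorem~\ref{thm:old}. At one bit, withholding the SI from the encoder multiplies the distortion by $2^{1/3}$. The optimal code has cells of length $2^{-1/3}\alpha$, and with probability about $5\%$ the decoder is left with two candidate cells. The shorter cells more than pay for this ambiguity.

\begin{table}[h]
\centering
\caption{Distortion divided by $\alpha$, in the limit $\alpha\to0$}
\label{tab:cmp}
\begin{tabular}{llccc}
\hline
Rate & Bits & Converse of \cite{UE} & Exact value & Code of \cite{UE}\\
\hline
$h(1/5)$ & 0.722 & 0.1598 & 0.2010 & 0.2167\\
$h(1/3)$ & 0.918 & 0.1352 & 0.1733 & 0.1944\\
$\log2$ & 1 & 0.1250 & 0.1575 & 0.1667\\
$\log3$ & 1.585 & 0.0833 & 0.1007 & 0.1042\\
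$\log4$ & 2 & 0.0625 & 0.0727 & 0.0741\\
$\log8$ & 3 & 0.0313 & 0.0339 & 0.0340\\
\hline
\end{tabular}
\end{table}

In this limit some ambiguity helps for every $N$. Indeed, \eqref{eq:per} is strictly convex with its minimum at $w_N<1/n$, while the code of \cite{UE} corresponds to $w=1/n$. The benefit fades as $N$ grows. From \eqref{eq:gamma} we have $1-\gamma(w_N)=O(N^{-2})$, so
\[
\delta_N=\frac1{4N}+\frac1{6N^2}+O(N^{-3}).
\]
The code of \cite{UE} attains the first two terms, and the converse of \cite{UE} gives only the first.

At low rates the difference is larger. The constant in \eqref{eq:low} is $1/6$ for the code of \cite{UE}, $1/4$ for the best two-level code, and $11/32$ for the best code. The last is approached by an encoder that almost always sends one index, and finely quantizes a sparse family of intervals of length $3\alpha/4$.

Several questions remain. We have not determined the small-noise limit at fixed rates strictly between $\log N$ and $\log(N+1)$ for $N\ge2$, or at fixed positive rates below $h(1/5)$. The threshold $1/5$ comes from our estimates, although Theorem~\ref{thm:low} shows that some positive threshold is needed. For fixed $\alpha$, our bounds leave a factor $1+O(\alpha)$. Finally, Lemma~\ref{lem:id} is specific to absolute error and uniform noise, so other models will need a different argument.

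\appendices

\section{Proof of Lemma~\ref{lem:id}}\label{app:id}

First let $A$ be bounded, and normalize $F$ so that $F(-\infty)=0$. The set $A\cap W_y$ corresponds to the levels $v$ between $F(y-\half)$ and $F(y+\half)$, and its median corresponds to the level $G(y)$. So $\dev(A\cap W_y)$ is the integral of $F^{-1}$ over the upper half of these levels minus the integral over the lower half:
\[
\dev(A\cap W_y)=\int_0^{|A|}F^{-1}(v)\Bigl[\one\{v<F(y+\half)\}+\one\{v<F(y-\half)\}-2\cdot\one\{v<G(y)\}\Bigr]dv.
\]
For almost every $v$, the bracket integrates over $y$ to $2(G^{-1}(v)-F^{-1}(v))$. Hence
\[
\int\dev(A\cap W_y)\,dy=\int_0^{|A|}\Bigl[(G^{-1})^2-(F^{-1})^2-(G^{-1}-F^{-1})^2\Bigr]dv=\frac{|A|}4-\int_A\tau^2.
\]
The last step holds because $dG$ is the average of the translates of $dF$ by $\pm\half$, so its second moment is larger by $|A|/4$.

For periodic $A$, apply this identity to the restriction of $A$ to $n$ periods. Since $|\tau|\le1/2$, the value $\tau(x)$ depends only on $A\cap[x-2,x+2]$. The restriction therefore changes both sides by $O(1)$. Dividing by $n$ and letting $n\to\infty$ gives $C(A)=p/4-\Gamma(A)$.

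For the inequality, let $y=x+\tau(x)$. The point $x$ cuts $W_y$ into two parts with equal masses of $A$, and their lengths differ by $2|\tau(x)|$. Their masses of $B$ also differ by $2|\tau(x)|$, so $2|\tau(x)|\le\omega(y)$. The substitution $F(x)=v=G(y)$ now gives $\Gamma(A)\le\frac14\avg{\omega^2G'}$. Finally, $0\le G'\le1$.

\section{Proof of Lemma~\ref{lem:window}}\label{app:window}

Let $V(r)=(r^2-r_0^2)_+$ and $k(r)=V(r)/r$, with $k(0)=0$. The function $k$ is continuous and nondecreasing. By Fubini's theorem,
\begin{equation}\label{eq:charge}
\int_{\R\setminus S}V(\sigma(t))\,dt=\int_S\int_{x-1/2}^x\one_{S^c}(t)\,k(\sigma(t))\,dt\,dx.
\end{equation}
For $x\in S$, let $\sigma^*(x)$ be the maximum of $\sigma$ on $[x-\half,x]$, attained at $t^*$. It is positive for almost every $x\in S$.

\emph{Step 1: the inner integral.} On $(x-\half,t^*)$ we substitute $\one_{S^c}(t)=\sigma'(t)+\one_{S^c}(t+\half)$, which holds almost everywhere. We also have
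\[
\int_{x-1/2}^{t^*}\one_{S^c}(t+\half)\,dt+\int_{t^*}^x\one_{S^c}(t)\,dt=|S^c\cap(t^*,t^*+\half)|=\half-\sigma^*(x).
\]
So the inner integral in \eqref{eq:charge} is at most
\begin{equation}\label{eq:inner}
\bigl(\half-\sigma^*(x)\bigr)k(\sigma^*(x))+\int_{\sigma(x-1/2)}^{\sigma^*(x)}k(r)\,dr.
\end{equation}
The last term integrates over $S$ to $\int k(r)|E_r|\,dr$, where $E_r=\{x\in S:\sigma(x-\half)<r<\sigma^*(x)\}$.

\emph{Step 2: counting.} We claim that, for $r>0$,
\begin{equation}\label{eq:count}
|E_r|\le r\int_{S\cap\{\sigma^*>r\}}\frac{dx}{\sigma^*(x)}.
\end{equation}
The reciprocal weights count clusters of $S$, in the spirit of the Caro--Wei bound for graphs \cite{AS}.

Take points $t_1<\dots<t_n$ in the open set $\{\sigma>r\}$. Let $K_i=S\cap(t_i,t_i+\half)$ and $U_i=K_1\cup\dots\cup K_i$. For $x\in U_i$ let $\sigma_i(x)=\max\{|K_j|:j\le i,\ x\in K_j\}$, and put $\Sigma_i=\int_{U_i}dx/\sigma_i(x)$. We set $K_0=U_0=\emptyset$ and $\Sigma_0=0$.

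The overlap $O_i=K_i\cap U_{i-1}=K_i\cap K_{i-1}$ is an initial part of $K_i$. Let $M_i=\max\{r,|O_i|\}$. On $O_i$, both $\sigma_{i-1}$ and $|K_i|$ are at least $M_i$, so
\[
\frac1{\sigma_i}=\min\Bigl\{\frac1{\sigma_{i-1}},\frac1{|K_i|}\Bigr\}\ge\frac1{\sigma_{i-1}}+\frac1{|K_i|}-\frac1{M_i}.
\]
On $K_i\setminus O_i$ we have $\sigma_i=|K_i|$, and elsewhere nothing changes. Therefore
\[
\Sigma_i-\Sigma_{i-1}\ge1-|O_i|/M_i=(1-|O_i|/r)_+.
\]
On the other hand, a point $x\in E_r\cap K_i$ has $|K_i\cap(-\infty,x)|\le\sigma(x-\half)<r$. Hence $|E_r\cap(K_i\setminus O_i)|\le(r-|O_i|)_+$. Summing over $i$ gives $|E_r\cap U_n|\le r\Sigma_n$.

Now let the finite set of points increase to a dense subset of $\{\sigma>r\}$. Then $U_n$ increases to $S\cap\{\sigma^*>r\}$, which contains $E_r$. On this set $\sigma_n$ increases to $\sigma^*$, because $\sigma$ is continuous. Since $1/\sigma_n\le1/r$, dominated convergence gives \eqref{eq:count}.

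\emph{Step 3: optimization.} By \eqref{eq:inner} and \eqref{eq:count}, the integral \eqref{eq:charge} is at most
\[
\int_S\frac{\Psi(\sigma^*(x))}{\sigma^*(x)}\,dx,\qquad\text{where }\Psi(z)=(\half-z)V(z)+\int_0^zV.
\]
We have $\Psi=0$ on $[0,r_0]$ and $\Psi'(z)=z(1-2z)$ on $(r_0,\half)$. On the latter interval,
\[
24\bigl(z\Psi'(z)-\Psi(z)\bigr)=(1-w)^2(1+2w)-\bigl(4(2z)^3-3(2z)^2\bigr).
\]
By \eqref{eq:gamma}, this is positive for $2z<\gamma$ and negative for $2z>\gamma$. Also $\gamma/2>r_0$. So $\Psi(z)/z$ is largest at $z=\gamma/2$, where it equals $\Psi'(\gamma/2)=\mu(w)$.

\section{Proof of Theorem~\ref{thm:two}(ii)}\label{app:two}

Suppose that $H(f)\le h(q^*)$ with $1/5\le q^*\le1/2$. Order the indices so that $p_1\ge p_2\ge\cdots$, and put $q=1-p_1$. From $-\log p_1\le H(f)$ and $h(q)\le H(f)$ we get $q\le q^*$. If $q\le0.14$, then \eqref{eq:lift} and \eqref{eq:big} give
\[
D(f)/\alpha>0.2018>\Lambda(1/5)\ge\Lambda(q^*).
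\]
So assume $q>0.14$. Let $\eta$ be the entropy of $(p_i/q)_{i\ge2}$ and let $u=1-p_2/q$. Then
\begin{equation}\label{eq:eta}
H(f)=h(q)+q\eta,\qquad\eta\ge h(u),\qquad\eta\ge-\log(1-u).
\end{equation}
Define
\[
\kappa(q)=-\frac{\Lambda'(q)}{h'(q)}=\frac{1}{4(1-3q(1-q))^{2/3}}\cdot\frac{1-2q}{\log((1-q)/q)},
\qquad
\nu(q)=\frac{\Lambda(q)-(1-q)/4}{q},
\]
with $\kappa(1/2)$ defined by continuity. Both factors of $\kappa$ increase on $(0,1/2]$. The function $\nu$ increases because $\Lambda$ is convex and $\Lambda(0)=1/4$. In particular,
\[
\Lambda(q)-\Lambda(q^*)\ge\kappa(q)\bigl(h(q^*)-h(q)\bigr)\ge\kappa(q)\,q\eta.
\]
Put $\xi=\bigl(\sum_iC(A_i)-\Lambda(q)\bigr)/q$. By \eqref{eq:lift}, it suffices to prove
\begin{equation}\label{eq:goal}
\xi+\kappa(q)\eta\ge0.
\end{equation}

We use three lower bounds on $\xi$. Let $A=A_1$, $B=A^c$ and $E=B\setminus A_2$, so that $E$ has density $qu$.

First, merge $E$ into $A_2$ and keep the reconstruction of $A_2$, which can be taken in $W_y$. The error at $x\in E$ is at most $|x-y|+\half$, whose average over $y\in W_x$ is $3/4$. Thus $C(B)\le C(A_2)+3qu/4$, and \eqref{eq:pair} gives
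\begin{equation}\label{eq:x1}
\xi\ge-3u/4.
\end{equation}

Second, let $\omega_E(y)=|E\cap W_y|$. By \eqref{eq:trivial} and $0\le G'\le1$,
\[
4C(A_2)\ge\avg{(\omega-\omega_E)^2G'}\ge\avg{\omega^2G'}-2\avg{\omega\,\omega_EG'}.
\]
Lemma~\ref{lem:id} then gives $C(A_1)+C(A_2)\ge(1-q)/4-\half\avg{\omega\,\omega_EG'}$. For any $x$, put $z=|B\cap(x-1,x+1)|$. We have $\omega\le z$ on $W_x$ and $\int_{W_x}G'=1-z/2$, so $\int_{W_x}\omega G'\le z(1-z/2)\le1/2$. Integrating over $x\in E$ gives $\avg{\omega\,\omega_EG'}\le qu/2$. Hence
\begin{equation}\label{eq:x2}
\xi\ge-\nu(q)-u/4.
\end{equation}

Third, Jensen's inequality gives $\sum_{i\ge2}p_i^2\ge q^2e^{-\eta}$. With \eqref{eq:trivial} and \eqref{eq:big} this yields
\begin{equation}\label{eq:x3}
\xi\ge-\nu(q)-\tfrac3{32}+\tfrac14qe^{-\eta}.
\end{equation}

We cover the range of $q$ by the four intervals below. In each row, $\kappa_0\le\kappa(q_0)$ and $\nu_1\ge\nu(q_1)$. The last two columns are rounded down.
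\[
\begin{array}{c|ccc|cc}
[q_0,q_1]&\kappa_0&\nu_1&u_0&\kappa_0h(u_0)&\kappa_0h(0.3)\\\hline
{[0.14,0.175]}&0.133&0.004&0.009&0.0068&0.081\\
{[0.175,0.25]}&0.152&0.0092&0.019&0.0143&0.092\\
{[0.25,0.35]}&0.197&0.024&0.05&0.0391&0.120\\
{[0.35,0.5]}&0.260&0.065&0.14&0.1052&0.158
\end{array}
\]
Every row satisfies
\[
\kappa_0h(u_0)\ge\tfrac34u_0\ge\nu_1+\tfrac14u_0,\qquad
\kappa_0h(0.3)\ge\nu_1+\tfrac{0.3}4,\qquad
\kappa_0h(0.3)+0.135\,q_0\ge\nu_1+\tfrac3{32}.
\]
If $u\le u_0$, concavity of $h$ gives $\kappa_0h(u)\ge3u/4$, so \eqref{eq:goal} follows from \eqref{eq:eta} and \eqref{eq:x1}. If $u_0\le u\le0.3$, concavity gives $\kappa_0h(u)\ge\nu_1+u/4$, so \eqref{eq:goal} follows from \eqref{eq:eta} and \eqref{eq:x2}. If $u\ge0.3$, then $\eta\ge h(0.3)$ by \eqref{eq:eta}. The function $\kappa_0\eta+q_0e^{-\eta}/4$ increases for $\eta\ge0$, since $\kappa_0>q_0/4$. As $e^{-h(0.3)}/4>0.135$, inequality \eqref{eq:goal} follows from \eqref{eq:x3}.

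\section{Proof of the Converse in Theorem~\ref{thm:logN} for $N\ge3$}\label{app:logN}

As in \cite{GL}, we bound each bin by its probability and then optimize over the probabilities. For $p=p(w)$ define
\[
\delta(p)=\lambda(w)+\mu(w)-\mu(w)/p,\qquad\rho(p)=\mu(w)/p.
\]
By Theorem~\ref{thm:bin}, $p\,\delta(p)$ is the least cost at density $p\le4/7$, and $\delta(1/N)=\delta_N$. For fixed $w$, the function $t\mapsto\lambda(w)+\mu(w)-\mu(w)/t$ lies below the smooth function $\delta$ and touches it at $p(w)$. Hence $p\,\delta'(p)=\rho(p)$.

We first show that $\rho$ increases on $(0,1/2]$. In this range $w\le2^{-1/3}\le\gamma$. Equation \eqref{eq:gamma} gives
\[
\frac{d\gamma}{dw}=-\frac{w(1-w)}{\gamma(2\gamma-1)},\qquad(1-\gamma)(4\gamma^2+\gamma+1)=w^2(3-2w).
\]
Differentiating $\rho=\gamma(1-\gamma)(w+\gamma)/(2w)$, we obtain
\[
2\gamma\frac{d\rho}{dw}=(1-w)\Bigl[w+\gamma-\frac{\gamma(1-\gamma)}{2\gamma-1}\Bigr]-\frac{\gamma^3(3-2w)}{4\gamma^2+\gamma+1}.
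\]
For $0.79\le\gamma\le1$, the expression $\gamma-\gamma(1-\gamma)/(2\gamma-1)$ is increasing and exceeds $1/2$. Also $6\gamma^3\le4\gamma^2+\gamma+1$. So the right side is at least
\[
(1-w)(w+\half)-\tfrac16(3-2w)=w(\tfrac56-w)>0.
\]
It follows that $\delta(t)$ is a convex function of $\log t$ on $(0,1/2]$.

For $p\le1/3$, consider the tangent $L_p(t)=\delta(p)+\rho(p)\log(t/p)$. We claim that every periodic set $A$ of density $t\in(0,1]$ satisfies
\begin{equation}\label{eq:tangent}
C(A)\ge tL_p(t).
\end{equation}
For $t\le1/2$ this follows from convexity. For $t\ge1/2$, apply \eqref{eq:bin} with $w=w_2=2^{-1/3}$:
\[
C(A)/t\ge\lambda(w_2)+\mu(w_2)-\mu(w_2)/t.
\]
The right side is concave in $\log t$, so it is enough to compare it with $L_p$ at the two endpoints. At $t=1/2$ it equals $\delta(1/2)\ge L_p(1/2)$. At $t=1$ it equals $\lambda(w_2)>0.239$. The derivative of $L_p(1)$ in $p$ is $-\rho'(p)\log p>0$, so $L_p(1)\le L_{1/3}(1)$. The root $w_3$ of $30w^3-9w^2=1$ lies in $(0.45,0.46)$, and $\gamma(w_3)=2w_3$. Therefore
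\[
L_{1/3}(1)=\lambda(w_3)+(3\log3-2)\mu(w_3)<0.1771+1.3\cdot0.045<0.239.
\]
This proves \eqref{eq:tangent}.

Finally, take $p=1/N$ and sum \eqref{eq:tangent} over the bins. If $H(f)\le\log N$, then \eqref{eq:lift} gives
\[
D(f)/\alpha\ge\delta_N+\rho(1/N)\bigl(\log N-H(f)\bigr)\ge\delta_N.
\]

\end{document}
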